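# A Short Proof of Model-Selection Consistency for Forward Selection with Sequential Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wieczorek (2018) gave conditions under which Forward Selection (FS) recovers the support of a $k$-sparse linear model with sub-Gaussian design and noise, both when $k$ is known and when it is chosen by sequential cross-validation (SeqCV). We give short proofs of both theorems. The first is an induction on $k$. The second rests on one identity comparing the training and validation gains of a step.

We assume that the nonzero coefficients exceed a suitable multiple of $k\sigma\sqrt{\log p/n}$, and that the coherence lies below $1/(2k-1)$ by a margin that covers sampling error. The original proofs use this margin. The original statements omit it, and we show that they are false without it. For SeqCV, with training size $n_c$, validation size $n_v$ and noise independent of the design, we further require only $k^2\log p/n_c\to0$ and $n_c/n_v\to0$. This removes a balance condition on the coefficients, and also a factor $p^2$ that Wieczorek conjectured to be unnecessary.

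## 1 Introduction

Forward Selection builds a regression model one predictor at a time, always taking the predictor that most reduces the residual sum of squares. To recover a sparse model, it must pick the true predictors first, and it must then be stopped. Consider iid observations from

$$Y_i=\mathbf X_i^T\beta+\epsilon_i,\qquad \mathbf X_i\in\mathbb R^p,$$

where $\beta$ has support $J_*$ of size $k$, and let $\hat J_t$ be the set selected after $t$ steps.

The dissertation of Wieczorek (2018), cited below as [W], has two main results. Its Theorem 3.1 gives conditions on the signal strength and on the largest correlation $\mu$ between predictors under which

$$\mathbb P(\hat J_k=J_*)\to1 .$$

Its Theorem 4.1 replaces $k$ by the first local minimizer $\hat k$ of the validation error and, under further conditions, concludes that

$$\mathbb P(\hat J_{\hat k}=J_*)\to1 .$$

We prove these as Theorems 2.2 and 3.1, the second under much weaker conditions. Two hypotheses of [W] have to be taken in the form in which its proofs use them.

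1. The inequality $\mu<1/(2k-1)$ must hold with a margin (Section 2.2).
2. The minimum in its Assumption 6.3 must be read as a maximum (Section 3.1).

Propositions 2.3 and 3.3 give counterexamples to the statements as printed.

### 1.1 Motivation

The proof in [W] has several layers. Path consistency uses perturbation bounds for Cholesky factors, with separate calculations for the first, second and later steps. Underfitting is excluded by random matrix bounds and a union bound over $2^k$ submodels. Overfitting is excluded by expanding the risk of each of the $p-k$ models with one spurious predictor and taking another union bound, which produces the factor $p^2$.

Three observations replace all of this.

- After one correct step, FS faces a problem of the same kind with $k-1$ true predictors, and the hypothesis that made the step correct holds again.
- Up to small errors, a step's validation gain equals its training gain while true predictors remain. It equals *minus* the training gain once all of them have entered.
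- FS maximizes the training gain. To bound the gain at step $k+1$ from below, it is therefore enough to examine one fixed spurious predictor.

The only matrix estimate needed is diagonal dominance. The only tools beyond elementary probability are the scalar Bernstein and Berry–Esseen inequalities.

### 1.2 Related work

**Forward Selection.** In signal processing FS is called Orthogonal Least Squares. Soussen et al. (2013) proved noiseless recovery under a condition implied by $\mu<1/(2k-1)$. Herzet et al. (2012, Lemma 1) showed that projecting out $t$ columns leaves coherence at most $\mu/(1-t\mu)$. Our induction uses their idea with $t=1$ and carries the noise along with it.

The closest result to our Proposition 2.1 is Theorem 4 of Herzet, Drémeau and Soussen (2016), whose conditions have the same form. Its proof uses bounds on the projected columns at a general step. Like Lu et al. (2022), it measures noise by its Euclidean norm. In our scaling this requires coefficients of order $\sigma$, so it does not give Theorem 2.2.

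**Orthogonal Matching Pursuit.** The comparison of scores at the first step is standard for this related algorithm (Tropp, 2004; Cai and Wang, 2011). Cai and Wang, and recently Makurin et al. (2026), measure noise by its inner products with the columns, as we do. The diagonal dominance calculation in Lemma 5.2 is essentially the one Tropp uses to verify his exact recovery condition.

**Stopping rules.** The condition $n_c/n_v\to0$ goes back to Shao (1993); see also Yang (2007) and, in high dimensions, Feng and Yu (2019). Bounding the remaining error by the next greedy gain is a familiar device (Wang, 2009; Kozbur, 2020). From [W] we take two ideas for the overfitting step: cancelling one factor of the spurious coefficient, and using Berry–Esseen for anti-concentration. Section 4.2 of [W] also argues informally that maximizing over spurious predictors should help.

We know of no independent proof of the SeqCV theorem. We have not consulted the journal version (Wieczorek and Lei, 2022), and all comparisons refer to the dissertation.

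### 1.3 Notation and definitions

We take $J_*=\{1,\dots,k\}$ with $k\ge1$, and write $\beta_{\min}$ and $\beta_{\max}$ for the smallest and largest of $|\beta_1|,\dots,|\beta_k|$. The design matrix $\mathbf X$ has rows $\mathbf X_i$, columns $X_j$ and entries $X_{ij}$. For a sample of size $n$, put

$$G=\mathbf X^T\mathbf X/n,\qquad \xi=\mathbf X^T\epsilon/n .$$

Subscripts $c$ and $v$ denote the training (construction) and validation samples. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and $\|U\|_{\psi_2}=\inf\{s>0:\mathbb E e^{U^2/s^2}\le2\}$.

All model parameters may depend on the sample size. Let $N\ge p$ be any sequence tending to infinity. One can take $N=p$ when $p\to\infty$, and $N=\max\{n,p\}$ otherwise.

### 1.4 Background

**Algorithms.** FS starts from $\hat J_0=\emptyset$. Given $\hat J_t$, it projects each unused column onto the orthogonal complement of the selected columns and normalizes the result to a unit vector $u_j$. It then adds an index maximizing the score $|u_j^TY|$. The residual sum of squares falls by the square of this score. Ties may be broken arbitrarily.

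SeqCV runs FS on the training sample. Let $\hat\beta_t\in\mathbb R^p$ be the training least squares fit on $\hat J_t$. With $\mathrm{MSE}_v(b)=\|Y_v-\mathbf X_vb\|_2^2/n_v$, the validation gain of the next step is

$$D_t=\mathrm{MSE}_v(\hat\beta_t)-\mathrm{MSE}_v(\hat\beta_{t+1}).$$

The selected size $\hat k$ is the first $t\ge1$ with $D_t\le0$, or the length of the path if there is no such $t$.

**Two classical inequalities.** Let $(U_i,V_i)$ be iid pairs whose coordinates have $\psi_2$-norm at most $K$. Bernstein's inequality (Vershynin, 2018, Sections 2.7–2.8) gives $c_K>0$ such that

$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nU_iV_i-\mathbb EU_1V_1\Big|>s\Big)\le2e^{-c_Kns^2},\qquad 0<s\le1. \tag{1.1}$$

Let $\epsilon_i/\sigma$ be iid with mean 0, variance 1 and $\psi_2$-norm at most $K$. For every fixed unit vector $u$, the Berry–Esseen inequality (Feller, 1971, Section XVI.5) gives

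$$\sup_x\big|\mathbb P(u^T\epsilon/\sigma\le x)-\Phi(x)\big|\le C_K\sum_i|u_i|^3\le C_K\|u\|_\infty . \tag{1.2}$$

## 2 Path consistency of FS

In this section $k$ is known. Proofs are deferred to Section 5.

### 2.1 Fixed data

**Proposition 2.1.** *Let $x_1,\dots,x_p$ be unit vectors and $y=\sum_{j\in J_*}b_jx_j+e$, with every $b_j\neq0$. Let $b_{\min}$ and $b_{\max}$ be the smallest and largest $|b_j|$. Suppose that $|\langle x_j,x_h\rangle|\le\mu$ for $j\ne h$, and $|\langle x_j,e\rangle|\le\gamma$ for all $j$. If*

$$(2k-1)\mu+\frac{2\gamma}{b_{\max}}<1\qquad\text{and}\qquad(2k-2)\mu+\frac{2\gamma}{b_{\min}}<1, \tag{2.1}$$

*then $\hat J_k=J_*$.*

### 2.2 Random data

**Assumption 1.** *The pairs $(\mathbf X_i,\epsilon_i)$ are iid with mean zero, $\mathbb E\mathbf X_i\epsilon_i=0$ and $\mathbb E\epsilon_i^2=\sigma^2>0$. The covariance matrix $\Sigma$ of $\mathbf X_i$ has unit diagonal. Each $X_{ij}$ and $\epsilon_i/\sigma$ has $\psi_2$-norm at most a fixed constant $K$.*

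Fix $\eta>0$, and define the coherence and the scale of sampling error by

$$\mu=\max_{j\ne h}|\Sigma_{jh}|,\qquad \lambda=\sqrt{\frac{(2+\eta)\log N}{c_K\,n}} .$$

**Assumption 2.** *The signal and the coherence satisfy*

1. $\beta_{\min}\ge4k\sigma\lambda$;
2. $1-(2k-1)\mu\ge20\lambda\,(k+\sigma/\beta_{\max})$.

**Theorem 2.2.** *Under Assumptions 1 and 2, $\mathbb P(\hat J_k=J_*)\ge1-4N^{-\eta}\to1$.*

This is Theorem 3.1 of [W], including its probability bound and its extension to noise that is only uncorrelated with the design. Assumption 2.1 is the signal condition used there, with an explicit constant.

Assumption 2.2 is the condition $\mu<1/(2k-1)$ together with the margin that the argument of [W] requires. The proof of Proposition 3.10 there takes the sampling error of the correlations to be below $1/(2k-1)-\mu$. Proposition 3.3 there needs $\beta_{\max}\{1-(2k-1)\mu\}$ to exceed a noise term of order $\sigma\lambda$. Up to constants, these are the two terms of Assumption 2.2.

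The margin is automatic for large $n$ if $(2k-1)\mu\le1-\delta$ for a fixed $\delta>0$, $k\lambda\to0$, and the constant 4 in Assumption 2.1 is raised to $40/\delta$. It cannot simply be omitted.

**Proposition 2.3.**

*(a) For every $k\ge2$ and $n\ge2$ there is a Gaussian model with $p=5k$, $\beta_1=\dots=\beta_k=2$, $\sigma=1$, $0\prec\Sigma\preceq5I$ and $\mu<1/(2k-1)$, in which the first step of FS is wrong with probability at least $1/3$.*

*(b) There is a sequence of Gaussian models with $k=1$, $\beta_{\min}/(\sigma\lambda)\to\infty$ and $(1-\mu)/\lambda\to\infty$, in which $\mathbb P(\hat J_1=J_*)\to1/2$.*

Take $k\to\infty$ in (a), with training size $k^5$ and validation size $k^9$. Every printed hypothesis of Theorems 3.1 and 4.1 of [W] then holds, and both conclusions fail. Part (b) shows that the term $\sigma/\beta_{\max}$ cannot be deleted from the margin.

## 3 Model-selection consistency of FS+SeqCV

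We now let the validation sample choose the model size.

### 3.1 Sufficient conditions

**Assumption 3.** *Assumptions 1 and 2 hold, with $\lambda$ computed from $n=\min\{n_c,n_v\}$. In addition, $\epsilon_i$ is independent of $\mathbf X_i$, and $k\lambda\to0$.*

**Theorem 3.1.** *Under Assumption 3, if $n_c/n_v\to0$, then $\mathbb P(\hat J_{\hat k}=J_*)\to1$.*

*Proof.* By Proposition 3.4, with probability tending to one, $\hat J_k=J_*$ and $\hat k\ge k$. If $p=k$, the path ends there. Otherwise, Proposition 3.5 gives $W=o_P(1)$ and $Z\ge|Z_{k+1}|$, where $Z_{k+1}$ is asymptotically standard normal. Hence $\mathbb P(Z>W)\to1$, and so $\mathbb P(D_k<0)\to1$. $\square$

Theorem 4.1 of [W] also assumes a lower bound on $\beta_{\min}/\beta_{\max}$. Its proof (Section 8.1.8 there) further requires both

$$\frac{k}{n_c}\,kp^2\log p\to0\qquad\text{and}\qquad\frac{n_c}{n_v}\,kp^2\log p\to0, \tag{3.1}$$

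although its Assumption 6.3 is printed with the minimum of these two quantities. The limits (3.1) imply $k\lambda\to0$ and $n_c/n_v\to0$. Theorem 3.1 therefore contains the corrected theorem, and it allows $p$ to be much larger than the sample size. With the margin in force, it also proves the conjecture in Section 4.2 of [W] that the factor $p^2$ can be removed.

### 3.2 On the effect of $p$

The proof above uses one spurious predictor. Using more of them shows that, in large models, a fixed split ratio is enough.

**Corollary 3.2.** *Under Assumption 3, if $k\to\infty$, $p-k\to\infty$ and $n_c=O(n_v)$, then $\mathbb P(\hat J_{\hat k}=J_*)\to1$.*

With a single spurious predictor, a fixed ratio is not enough.

**Proposition 3.3.** *Let the data be Gaussian with $\Sigma=I$, $p=k+1$, $\beta_1=\dots=\beta_k=\sigma=1$ and $n_c=n_v=k^5\to\infty$. Then $\mathbb P(\hat k=k+1)\to\arctan(2)/\pi>0$.*

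This example satisfies the first limit in (3.1), so the printed minimum does not suffice.

### 3.3 Supporting results

**Proposition 3.4 (underfitting).** *Under Assumption 3, with probability tending to one, $\hat J_k=J_*$ and $D_t>0$ for all $1\le t<k$.*

For $h>k$, let $u_h$ be the normalized residual of training column $h$ on the true training columns, or any fixed unit vector if this residual vanishes. Put $Z_h=u_h^T\epsilon_c/\sigma$ and $Z=\max_{h>k}|Z_h|$.

**Proposition 3.5 (overfitting).** *Under Assumption 3 with $p>k$, there is a random variable $W=o_P(1)+O_P(\sqrt{n_c/n_v})$ such that*

$$\mathbb P(Z>W\text{ and }D_k\ge0)\to0 .$$

*Moreover, $Z_{k+1}$ converges in distribution to $\mathcal N(0,1)$.*

## 4 Conclusions

Under Assumption 3, the analysis of SeqCV reduces to one comparison. The first spurious step raises the validation error by an amount of order $\sigma^2Z^2/n_c$, and validation noise perturbs this by an amount of order $\sigma^2Z/\sqrt{n_cn_v}$. The rule stops correctly when $Z$ dominates $\sqrt{n_c/n_v}$. Theorem 3.1 achieves this by making the ratio small, and Corollary 3.2 by making $Z$ large. Proposition 2.3 shows that some coherence margin is needed, but we do not claim that its dependence on $k$ in Assumption 2.2 is optimal.

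## 5 Proofs and Lemmas

The two theorems use only Sections 5.1.1–5.1.4 and the two lemmas of Section 5.2.

### 5.1 Proofs

#### 5.1.1 Proof of Proposition 2.1

We use induction on $k$. At the first step, the predictor with the largest coefficient scores at least $b_{\max}\{1-(k-1)\mu\}-\gamma$. Every spurious predictor scores at most $b_{\max}k\mu+\gamma$. By the first inequality in (2.1), FS selects some $\ell\in J_*$. This settles $k=1$.

For $k\ge2$ and $j\ne\ell$, put $\rho_j=\langle x_j,x_\ell\rangle$ and $s_j=(1-\rho_j^2)^{1/2}$. The remaining steps are exactly FS applied to the projected problem

$$x_j'=\frac{x_j-\rho_jx_\ell}{s_j},\qquad b_j'=s_jb_j,\qquad e'=e-\langle e,x_\ell\rangle x_\ell ,$$

which has $k-1$ true predictors. Since $s_j\ge\sqrt{1-\mu^2}$, this problem obeys the bounds

$$\mu'=\frac{\mu+\mu^2}{1-\mu^2}=\frac{\mu}{1-\mu},\qquad \gamma'=\frac{(1+\mu)\gamma}{\sqrt{1-\mu^2}},\qquad b'_{\min}\ge b_{\min}\sqrt{1-\mu^2}.$$

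By the second inequality in (2.1),

$$(2k-3)\mu'+\frac{2\gamma'}{b'_{\min}}\le\frac{(2k-3)\mu+2\gamma/b_{\min}}{1-\mu}<1 .$$

This implies both inequalities of (2.1) for the projected problem. $\square$

#### 5.1.2 Proof of Theorem 2.2

Work on the event $E$ of Lemma 5.1. Divide $Y$ by $\sqrt n$ and scale the columns to unit length. The resulting problem has coherence at most $(\mu+\lambda)/(1-\lambda)$, noise bound $\gamma=\sigma\lambda/\sqrt{1-\lambda}$, and coefficients $|b_j|\ge|\beta_j|\sqrt{1-\lambda}$. So (2.1) follows from

$$(2k-1)(\mu+\lambda)+\frac{2\sigma\lambda}{\beta_{\max}}<1-\lambda,\qquad(2k-2)(\mu+\lambda)+\frac{2\sigma\lambda}{\beta_{\min}}<1-\lambda. \tag{5.1}$$

The first inequality is immediate from Assumption 2.2. It implies $2k\lambda<1$ and

$$1-\lambda-(2k-2)(\mu+\lambda)\ge\frac{1-\lambda}{2k-1}>\frac1{2k}\ge\frac{2\sigma\lambda}{\beta_{\min}},$$

which is the second. Hence $\hat J_k=J_*$ on $E$. $\square$

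#### 5.1.3 Proof of Proposition 3.4

Let $E_c$ and $E_v$ be the events of Lemma 5.1 for the two samples. Work on $E_c\cap E_v$, which has probability tending to one. There $\hat J_k=J_*$ and $\|G_v-G_c\|_{\max}\le2\lambda$.

For $s\in\{c,v\}$, let $R_s=\sum_{j\le k}|\xi_{s,j}|$. Since $\mathbb E\xi_{s,j}^2=\sigma^2/n_s$, Assumption 2.1 and $N\to\infty$ give

$$\mathbb ER_s\le k\sigma/\sqrt{n_s}=o(\beta_{\min}). \tag{5.2}$$

**Two bounds for any step $t\le k$.** Write

$$w=\beta-\hat\beta_t,\qquad d=\hat\beta_{t+1}-\hat\beta_t,\qquad\theta=(d^TG_cd)^{1/2}.$$

The vector $\mathbf X_cd$ is the projection of $Y_c$ onto the residual of the entering column. So $G_cd$ vanishes on $\hat J_t$, the largest score is $\sqrt{n_c}\,\theta$, and the training MSE falls by $\theta^2$. Lemma 5.2(b) gives $\|d\|_1\le M\theta$, with $M$ as defined there.

Expanding squares shows that the MSE on sample $s$ falls by $d^TG_s(2w-d)+2d^T\xi_s$. Subtracting the training version from the validation version gives the identity

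$$D_t=\theta^2+2d^T(\xi_v-\xi_c)+d^T(G_v-G_c)(2w-d). \tag{5.3}$$

The last term is at most $2\lambda\|d\|_1(2\|w\|_1+\|d\|_1)$ in absolute value. Since $\lambda M^2\le1/4$,

$$\big|D_t-\theta^2-2d^T(\xi_v-\xi_c)\big|\le\theta^2/2+4\lambda M\theta\|w\|_1 . \tag{5.4}$$

Next let $r=Y_c-\mathbf X_c\hat\beta_t$, so that $(G_cw)_j=X_{c,j}^Tr/n_c-\xi_{c,j}$. The first term vanishes for $j\in\hat J_t$. For other $j$, $|X_{c,j}^Tr|$ is the score of $j$ times the length of its residual column, so $|X_{c,j}^Tr|/n_c\le\theta\sqrt{1+\lambda}\le2\theta$. As $w$ is supported on $J_*$, Lemma 5.2(a) gives

$$\|w\|_1\le6(k-t)\theta+3R_c . \tag{5.5}$$

**The steps $1\le t<k$.** Here $k\ge2$, so $M\le3$. The $k-t$ omitted coefficients give $\|w\|_1\ge(k-t)\beta_{\min}$. By (5.2), $3R_c\le\beta_{\min}/2$ with probability tending to one, and then (5.5) yields

$$(k-t)\beta_{\min}\le\|w\|_1\le12(k-t)\theta .$$

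Also, $d$ is supported on $J_*$, so $|d^T(\xi_v-\xi_c)|\le3\theta(R_c+R_v)$. Substituting in (5.4),

$$\frac{D_t}{\theta^2}\ge\frac12-144k\lambda-\frac{72(R_c+R_v)}{\beta_{\min}} .$$

The right side does not depend on $t$ and tends to $1/2$ in probability. $\square$

#### 5.1.4 Proof of Proposition 3.5

**The step $t=k$.** Keep the notation and event above. The vectors $u_h$ and $\mathbf X_cd$ are now orthogonal to $\mathbf X_c\beta$. Therefore

$$\theta=\sigma Z/\sqrt{n_c},\qquad d^T\xi_c=(\mathbf X_cd)^TY_c/n_c=\theta^2 .$$

The second equality reverses the sign of the gain. By (5.4) and (5.5),

$$D_k\le-\theta^2/2+12\lambda M\theta R_c+2d^T\xi_v .$$

So $D_k<0$ whenever $Z$ exceeds

$$W=\frac{\sqrt{n_c}}{\sigma}\Big(24\lambda MR_c+\frac{4|d^T\xi_v|}{\theta}\Big),$$

where $0/0=0$. The first term of $W$ is $O_P(k\lambda M)=o_P(1)$, by (5.2) and Lemma 5.2(c). For the second, condition on the training sample alone. On $E_c$,

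$$\mathbb E\big[(d^T\xi_v)^2\mid\text{training sample}\big]=\frac{\sigma^2d^T\Sigma d}{n_v}\le\frac{\sigma^2(\theta^2+\lambda\|d\|_1^2)}{n_v}\le\frac{2\sigma^2\theta^2}{n_v}.$$

By Chebyshev's inequality, the second term is $O_P(\sqrt{n_c/n_v})$.

**One spurious predictor.** Take $h=k+1$. On $E_c$ we can write $u_h=\mathbf X_cz_h/\sqrt{n_c}$, where $z_h$ is supported on $J_*\cup\{h\}$, $G_cz_h$ vanishes on $J_*$, and $z_h^TG_cz_h=1$. Lemma 5.2 gives $\|z_h\|_1\le M\le\lambda^{-1/2}=O(n_c^{1/4})$.

The columns involved have $n_c(k+1)\le n_c^2$ sub-Gaussian entries, whose largest absolute value is $O_P(\sqrt{\log n_c})$ by a union bound. Hence

$$\|u_h\|_\infty=O_P\big(n_c^{-1/4}\sqrt{\log n_c}\big)=o_P(1). \tag{5.6}$$

The vector $u_h$ depends only on $\mathbf X_c$, which is independent of $\epsilon_c$. Applying (1.2) conditionally on $\mathbf X_c$ and taking expectations shows that $Z_h$ converges in distribution to $\mathcal N(0,1)$. $\square$

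#### 5.1.5 Proof of Corollary 3.2

Now $W=O_P(1)$, so by Propositions 3.4 and 3.5 it suffices to show that $Z\to\infty$ in probability. Fix an integer $q$. The bound (5.6) holds for each $h\in\{k+1,\dots,k+q\}$. For distinct $h,\ell$ in this range, on $E_c$,

$$|u_h^Tu_\ell|=|(z_h)_h\,(G_cz_\ell)_h|\le M^2(\mu+\lambda)\to0,$$

because $M\le3$ and $\mu<1/(2k-1)$.

Thus, for any fixed unit vector $a\in\mathbb R^q$, the vector $\sum_{i}a_iu_{k+i}$ has Euclidean norm $1+o_P(1)$ and maximum norm $o_P(1)$. By (1.2) and the Cramér–Wold device, $Z_{k+1},\dots,Z_{k+q}$ converge jointly to independent standard normals. So $\limsup\mathbb P(Z\le x)\le(2\Phi(x)-1)^q$ for every $x>0$. Let $q\to\infty$. $\square$

#### 5.1.6 Proof of Proposition 2.3

(a) We adapt the boundary example in Section 1.4.2 of [W]. Put $\mu_0=1/(2k-1)$. Within one observation, let the true predictors be standard normal with common correlation $-\mu_0$, and let $T$ be their average. Then $Y=2kT+\epsilon$, and $\operatorname{Var}T=\operatorname{Cov}(X_j,T)=\mu_0$ for $j\le k$. Set

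$$\tau=\operatorname{Var}(T\mid Y)=\frac{\mu_0}{4k^2\mu_0+1}<\frac1{4k^2}.$$

Define $4k$ spurious predictors $X_h=T+U_h$. Here $U$ is a centered Gaussian vector, independent of the true predictors and the noise, with variances $1-\mu_0$ and covariances $-\tau$. Its covariance matrix is positive definite because $4k\tau<1/2<1-\mu_0$. The resulting $\Sigma$ is positive definite, has coherence $\mu_0$, and has norm at most $1+5k\mu_0<5$.

Every predictor has unit variance and the same covariance with $Y$. So, given the response vector, all first-step scores have the same continuous law. The spurious scores are also conditionally independent, since $\operatorname{Cov}(X_h,X_\ell\mid Y)=\tau-\tau=0$.

Consider the upper $1/(4k)$ quantile of this law. Some spurious score exceeds it with probability at least $1-e^{-1}$, and some true score exceeds it with probability at most $1/4$. The first step is therefore wrong with probability at least $3/4-e^{-1}>1/3$.

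Finally, replace $\Sigma$ by $(1-s)\Sigma+sI$. For $s>0$ the coherence is strictly below $\mu_0$. The law of the sample is continuous in total variation at $s=0$, so the error probability stays above $1/3$ for small enough $s$.

(b) Take $p=2$, $\sigma=1$, $N=n$, $b=n^{-2/5}$ and correlation $1-b$. Then $b/\lambda\to\infty$. The Kullback–Leibler divergence between the samples generated by $\beta=(b,0)$ and $\beta=(0,b)$ is $nb^3\to0$. By Pinsker's inequality and symmetry, FS selects the true predictor with probability tending to $1/2$. $\square$

#### 5.1.7 Proof of Proposition 3.3

Assumption 3 holds for large $k$, so by Proposition 3.4 it suffices to find the limit of $\mathbb P(D_k>0)$. Here $Z=|Z_{k+1}|$ is exactly half-normal and $M\le3$. By (5.2) and (5.5), the last term of (5.3) is $O_P(k\lambda/n_c)$. Since $d^T\xi_c=\theta^2$,

$$n_cD_k=-Z^2+2ZZ'+o_P(1),\qquad Z'=\sqrt{n_v}\,d^T\xi_v/\theta .$$

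Given the training sample and $\mathbf X_v$, the variable $Z'$ is centered normal with variance $d^TG_vd/\theta^2=1+O_P(\lambda)$. In the limit it is therefore standard normal and independent of $Z$. By rotational symmetry, $\mathbb P(2Z'>Z)\to\arctan(2)/\pi$. $\square$

### 5.2 Lemmas

**Lemma 5.1.** *Under Assumptions 1 and 2, for a sample of size at least $n$, the event*

$$E=\{\|G-\Sigma\|_{\max}\le\lambda,\ \|\xi\|_\infty\le\sigma\lambda\}$$

*has probability at least $1-4N^{-\eta}$.*

*Proof.* Assumption 2.2 gives $\lambda\le1/20$. Apply (1.1) with $s=\lambda$ to each of the at most $2N^2$ entries of $G$ and $\xi/\sigma$. Each fails with probability at most $2N^{-2-\eta}$. $\square$

**Lemma 5.2.** *Let Assumption 2.2 hold, let $\|G-\Sigma\|_{\max}\le\lambda$, and put $M=2(1-\mu-2\lambda)^{-1/2}$.*

*(a) If $z$ is supported on $J_*$, then $\|z\|_1\le3\|(Gz)_{J_*}\|_1$.*

*(b) Let $J\subseteq J_*$ and $j\notin J$. If $z$ is supported on $J\cup\{j\}$ and $(Gz)_J=0$, then $\|z\|_1\le M(z^TGz)^{1/2}$. In particular, the columns indexed by $J\cup\{j\}$ are linearly independent.*

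*(c) We have $\lambda M^2\le1/4$, and $M\le3$ if $k\ge2$. Hence $k\lambda M\le\max\{3k\lambda,\sqrt\lambda\}$.*

*Proof.* The diagonal entries of $G$ are at least $1-\lambda$, and the others are at most $\nu=\mu+\lambda$ in absolute value. Put $\kappa=1-\lambda-(k-1)\nu$. Assumption 2.2 gives $(2k-1)\nu<1-\lambda$, so $\kappa>k\nu$ and $\kappa>(1-\lambda)/2>1/3$. For $J\subseteq J_*$, the triangle inequality gives

$$\|G_{JJ}z_J\|_1\ge\kappa\|z_J\|_1 ,$$

which proves (a).

In (b), $G_{JJ}z_J=-G_{Jj}z_j$, so $\|z_J\|_1\le(k\nu/\kappa)|z_j|\le|z_j|$. Therefore

$$z^TGz=z_j(Gz)_j\ge(1-\lambda-\nu)z_j^2\ge\|z\|_1^2/M^2 .$$

For (c), Assumption 2.2 gives $1-\mu\ge20\lambda$, so $\lambda M^2\le4/18$. If $k\ge2$, it gives $\mu\le1/3$ and $\lambda\le1/40$, so $M\le3$. $\square$

## Bibliography

Cai, T. T. and Wang, L. (2011). Orthogonal matching pursuit for sparse signal recovery with noise. *IEEE Transactions on Information Theory*, 57(7):4680–4688.

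Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley.

Feng, Y. and Yu, Y. (2019). The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statistica Sinica*, 29. arXiv:1308.5390.

Herzet, C., Drémeau, A., and Soussen, C. (2016). Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay. *IEEE Transactions on Information Theory*, 62. arXiv:1401.7533.

Herzet, C., Soussen, C., Idier, J., and Gribonval, R. (2012). Coherence-based partial exact recovery condition for OMP/OLS. arXiv:1211.7283.

Kozbur, D. (2020). Analysis of testing-based forward model selection. *Econometrica*, 88(5):2147–2173.

Lu, L., Xu, W., Wang, Y., Tian, Z., Cui, Y., and Wang, S. (2022). Recovery conditions of sparse signals using orthogonal least squares-type algorithms. arXiv:2201.04914.

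Makurin, M., Malykhin, Yu., Ryutin, K., and Temlyakov, V. (2026). Some theoretical and practical results on noisy signals recovery. arXiv:2609.11765.

Shao, J. (1993). Linear model selection by cross-validation. *Journal of the American Statistical Association*, 88(422):486–494.

Soussen, C., Gribonval, R., Idier, J., and Herzet, C. (2013). Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Transactions on Information Theory*, 59. arXiv:1111.0522.

Tropp, J. A. (2004). Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50(10):2231–2242.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association*, 104(488):1512–1524.

Wieczorek, J. A. (2018). *Model Selection and Stopping Rules for High-Dimensional Forward Selection*. PhD dissertation, Carnegie Mellon University. Cited as [W].

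Wieczorek, J. and Lei, J. (2022). Model selection properties of forward selection and sequential cross-validation for high-dimensional regression. *Canadian Journal of Statistics*, 50.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *The Annals of Statistics*, 35(6):2450–2473.
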